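# The Sharp Complexity of Annealed Langevin Monte Carlo in Terms of the Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Tao and Chen proved that annealed Langevin Monte Carlo reaches KL error $\varepsilon^2$ on a target with $\beta$-smooth potential in $\widetilde O(d\beta^2\mathcal A^2/\varepsilon^6)$ steps, where $\mathcal A$ is the Wasserstein action of their tempering curve. We determine how far the exponents of $\mathcal A$ and $\varepsilon$ can be lowered. The same algorithm needs only $\widetilde O(\mathrm{poly}(d)(\beta\mathcal A)^{5/4}/\varepsilon^3)$ steps, without isoperimetry and without third derivatives. An example with a Gaussian start requires $\Omega(d^{1/4}(\beta\mathcal A)^{5/4}/\varepsilon^3)$ steps, so both exponents are sharp in every dimension. The upper bound depends on the geometry of tempering and does not follow from the action alone: we construct a curve of bounded action and smoothness that requires $\varepsilon^{-3-c}$ steps.

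## 1 Introduction

We study sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ that may have many modes. Annealed Langevin Monte Carlo (ALMC) follows a curve $(\pi_\theta)_{\theta\in[0,1]}$ from an easy distribution to $\pi$, taking one Langevin step at each point of a grid. Guo et al. (2025) showed that its error can be controlled without any mixing assumption. For total time $T$, step size $h$ and unit smoothness, their Girsanov argument bounds the KL error by $O(\mathcal A/T+dTh)$. They leave open whether the resulting complexity is tight, whether $\varepsilon^{-6}$ can be improved, and what happens on other curves.

The difficulty is that nothing erases old errors. Under an isoperimetric inequality, a Langevin chain forgets the discretization errors of its distant past. Under a bound on the action alone, mass sent to the wrong mode may stay there. Moreover, discretization changes the equilibrium weight of each mode by $O(h)$, in a way that depends on the shape of the mode. A moving curve can therefore create this first-order error again and again.

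We show that these errors can add up coherently on a general curve. On a tempering curve they add up only in squares. The limiting effect is then a spurious drift of order $h^2$, and the error is $\mathcal A/T+h^2+Th^4$, up to logarithms and powers of $d$.

**Contributions.**

- In Sec. 4 we prove this error bound for every monotone tempering schedule. It lowers the complexity of the unmodified algorithm from $\mathcal A^2/\varepsilon^6$ to $\mathcal A^{5/4}/\varepsilon^3$.
- In Sec. 5.1 we prove a matching lower bound, valid for every total time and every constant step size, already in total variation.
- In Sec. 5.2 we show that the upper bound is false for general smooth curves, even at constant action.

**Comparison of quantitative results.** Tab. 1 lists the bounds. Our upper bound assumes a finite seventh moment, which enters only through a logarithm. Its power of $d$ is not optimized, so the earlier bound can be better when $d$ is very large.

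*Table 1: Numbers of steps at unit smoothness, for $\mathcal A\ge1$.*

| Result | Curve | Criterion | Complexity |
|---|---|---|---|
| ALMC (Guo et al., 2025) | tempering | $\varepsilon^2$, KL | $\widetilde O(d\mathcal A^2\varepsilon^{-6})$ |
| Underdamped (Nagler et al., 2026) | strongly log-concave | $\varepsilon$, TV | $\widetilde O(\varepsilon^{-2})$, other parameters fixed |
| ALMC, Thm. 1 | tempering | $\varepsilon^2$, KL | $\widetilde O(\mathrm{poly}(d)\mathcal A^{5/4}\varepsilon^{-3})$ |
| ALMC, Thm. 2 | tempering | $\varepsilon$, TV | $\Omega(d^{1/4}\mathcal A^{5/4}\varepsilon^{-3})$ |
| ALMC, Thm. 3 | general, $\mathcal A=O(1)$ | $\varepsilon$, TV | $\Omega(\varepsilon^{-3-c})$ |

**Related works.**

1. *Guarantees for annealing.* The argument of Guo et al. (2025) has been extended to diffusion paths (Cordero-Encinar et al., 2025), normalizing constants (Guo et al., 2026) and underdamped dynamics with convex potentials (Nagler et al., 2026). Chehab et al. (2025), Habring and Zach (2026) and Nitanda et al. (2026) instead use entropy dissipation.
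2. *Lower bounds.* Guo et al. (2026) show that the action of tempering can be large. He and Zhang (2025) and Zhou and Suzuki (2026) bound the number of queries in terms of moments and log-Sobolev constants. Our question is what a given action costs this algorithm.
3. *Discretization bias.* Expansions in $h$ go back to Talay and Tubaro (1990). The explicit first-order correction to the invariant law underlies the methods of Leimkuhler and Matthews (2013) and Vilmart (2015). These works assume ergodicity and many derivatives. Pedrotti and Whalley (2026) obtain first-order bias with two derivatives under strong convexity. Paying for a Wasserstein error with a Gaussian shift is the idea of shifted composition (Altschuler and Chewi, 2024).
4. *Sources of our examples.* Thm. 2 uses the ratchet effect (Reimann, 2002) and correctors from periodic homogenization (Pavliotis and Stuart, 2008). Periodically perturbed Gaussians also appear in Chewi et al. (2021). Thm. 3 uses the fact that finely divided bodies can almost swap temperatures through pairwise contacts (Mishchenko and Pshenichka, 2017).

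**Notations and definitions.** We write $|\cdot|$ for Euclidean norms, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu(f)=\int f\,d\mu$. Measures are identified with their densities, and $2\pi$ always denotes the number. A $C^2$ function is $\beta$-smooth if its Hessian has operator norm at most $\beta$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Preliminaries

### 2.1 KL Divergence and Gaussian Noise

For finite measures we use the extended divergence and its variational formula,
$$\mathrm{KL}(\mu\|\nu)=\int\Big(\mu\log\frac\mu\nu-\mu+\nu\Big)=\sup_{f\in C_c^\infty}\{\mu(f)-\nu(e^f-1)\}.\tag{1}$$
Let $H_t=e^{t\Delta}$ be convolution with $\gamma_t=\mathcal N(0,2tI)$. The Gibbs variational inequality for two Gaussians gives, for bounded $U$,
$$\log H_te^U(x)\ge H_tU(y)-\frac{|x-y|^2}{4t}.\tag{2}$$

### 2.2 Action and Poincaré Inequalities

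An absolutely continuous curve in the $W_2$ metric has a speed $|\dot\pi|_\theta$ and an **action** $\mathcal A=\int_0^1|\dot\pi|_\theta^2\,d\theta$. By Ambrosio et al. (2008, Thm. 8.3.1), the speed is the smallest function such that, for all test functions $f$,
$$\Big|\frac d{d\theta}\pi_\theta(f)\Big|\le|\dot\pi|_\theta\,\|\nabla f\|_{L^2(\pi_\theta)}.\tag{3}$$

A density $p$ has **Poincaré constant** $C_P$ if $\mathrm{Var}_pf\le C_P\,p(|\nabla f|^2)$ for all $f$. The constant is finite for log-concave $p$ and subadditive under convolution. Reweighting $p$ by a function with values in $[1,\Lambda]$ multiplies it by at most $\Lambda$ (Bakry et al., 2014).

## 3 Problem Setup

A **tempering curve** is the family considered by Guo et al. (2025):
$$\pi_\theta\propto e^{-V_\theta},\qquad V_\theta=\eta(\theta)V+\tfrac12\lambda(\theta)|\cdot|^2 .$$
The schedules are absolutely continuous. The function $\eta$ is nondecreasing from $\eta_0\ge0$ to $1$, and $\lambda$ is nonincreasing from $\lambda_0$ to $0$.

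**Assumption 1.** $V$ is $\beta$-smooth, and the curve has finite action $\mathcal A$.

**Assumption 2.** $\pi_\theta(|\cdot|^7)\le R^7$ for all $\theta$.

Put $B=\beta+\lambda_0$. Their choice $\lambda_0=\eta_0d\beta$ gives $B\le(d+1)\beta$.

We run their Algorithm 1 on the uniform grid $\theta_k=k/M$, which is the grid their proof selects, with $h=T/M$. It draws $X_0\sim\pi_0$ and sets
$$X_{k+1}=F_k(X_k)+\sqrt{2a_{k+1}}\,\xi_k,\qquad F_k(x)=x-\int_0^hw_k(t)\nabla V_{\theta_k+t/T}(x)\,dt.\tag{4}$$
Here the $\xi_k$ are independent standard Gaussians, $w_k(t)=\exp(-\int_t^h\lambda(\theta_k+t'/T)\,dt')$ and $a_{k+1}=\int_0^hw_k^2$. Each step uses one gradient of $V$. We write $\nu$ for the law of $X_M$.

On a general curve, ALMC means the Euler scheme $F_k=\mathrm{id}-h\nabla V_{\theta_k}$, $a_k=h$.

## 4 Analysis of Annealed Langevin Monte Carlo

**Theorem 1.** Consider a tempering curve under Assumps. 1 and 2, and let $K=d\log(10+BR^2+1/(Bh))$. There is a universal $C$ such that, if $Bh\le K^{-C}$, then
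$$\mathrm{KL}(\pi\|\nu)\le K^C\Big(\frac{\mathcal A}T+(Bh)^2+BT(Bh)^4\Big).$$
Consequently, with $A=\max(1,B\mathcal A)$ and $\varepsilon<1$, error $\varepsilon^2$ is reached with
$$M=\mathrm{poly}\big(d,\log(2+BR^2+A/\varepsilon)\big)\cdot\frac{A^{5/4}}{\varepsilon^3}.$$

The second claim follows by taking $BT\approx A/\varepsilon^2$ and $Bh\approx\varepsilon A^{-1/4}$, up to powers of $K$. The proof, given in App. A, also covers the Euler scheme on a tempering curve.

*Sketch of Proof.* Let $B=1$. Girsanov's theorem charges $h^2$ for the discretization of each step. We show that a whole block of up to $h^{-3}$ steps costs the same $h^2$, provided the density changes by at most a constant factor at every point during the block.

A bound on the action gives no such pointwise control in general, because a barrier can rise or fall while almost no mass moves. For monotone tempering, however, we prove that $\widetilde O(1+\sqrt{\mathcal A})$ pieces suffice once a negligible floor is added to the density. The total discretization cost is therefore $h^2(1+\sqrt{\mathcal A}+Mh^3)$. Finally, $h^2\sqrt{\mathcal A}\le\mathcal A/T+Th^4$. ∎

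## 5 Lower Bounds

### 5.1 The Exponents Are Sharp

**Theorem 2.** There are universal $c,C$ with the following property. For $d\ge1$, $A\ge Cd$ and $\varepsilon\le c$, there are an analytic $1$-smooth $V$ and a linear schedule with $\eta_0=0$, $\lambda_0\le1$, $\mathcal A\le A$ and $R\le C\sqrt{dA}/\varepsilon$, such that for every $T$ and $M$,
$$\mathrm{TV}(\pi,\nu)\le\varepsilon\quad\Longrightarrow\quad M\ge c\,\frac{d^{1/4}A^{5/4}}{\varepsilon^3}.$$

*Sketch of Proof.* The curve shifts a Gaussian of width $L\asymp\sqrt A/\varepsilon$ by $m\asymp\sqrt{A/d}$ per coordinate, while switching on an asymmetric periodic potential. Following the shift takes time $T\gtrsim L^2$. Discretization turns the periodic potential into a drift of order $h^2$ against the shift, which forces $h^2L^2\lesssim m$. See App. B. ∎

The product $\beta\mathcal A$ is invariant under dilations, so the example can be rescaled to meet the convention $\lambda_0>1$ of Guo et al. By Pinsker's inequality, Thms. 1 and 2 determine the worst-case complexity in both KL and TV, up to logarithms, in each fixed dimension.

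### 5.2 General Curves Are Strictly Harder

**Theorem 3.** There are universal $c,C$ with the following property. For every $\varepsilon\le c$ there is a curve on $\mathbb R^4$ with $C$-smooth potentials, $\mathcal A\le C$ and $R\le C/\varepsilon$, such that for every $T$ and $M$,
$$\mathrm{TV}(\pi_1,\nu)\le\varepsilon\quad\Longrightarrow\quad M\ge\varepsilon^{-3-c}.$$

*Sketch of Proof.* Place wells on a circle and connect them, one at a time, to a central well through a channel of tiny mass. This costs almost no action, yet repeated sweeps rotate any pattern of errors in the weights with little loss. A ripple of frequency $N$ changes the discretized weight of a well by order $hN^{-2}$ and costs $W_2$ length $N^{-3}$. We switch such ripples $N^3$ times, in resonance with the rotation. The error grows to order $hN$ at constant action. See App. C. ∎

The initial law in this example is an explicit mixture that can be sampled exactly.

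## 6 Conclusions and Future Work

On tempering curves, ALMC with constant step size has complexity $\widetilde\Theta((\beta\mathcal A)^{5/4}/\varepsilon^3)$ in fixed dimension. Two curves with the same action and smoothness can nevertheless have polynomially different costs. We have not determined the optimal power of $d$, the effect of nonuniform grids, or the exact exponents for general curves.

## References

- J. Altschuler and S. Chewi (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.
- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows*. Birkhäuser.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- O. Chehab, A. Korba, A. Stromme and A. Vacher (2025). Provable convergence and limitations of geometric tempering for Langevin dynamics. ICLR.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. COLT.
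- P. Cordero-Encinar, O. D. Akyildiz and A. Duncan (2025). Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306.
- W. Guo, M. Tao and Y. Chen (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR; arXiv:2407.16936.
- W. Guo, M. Tao and Y. Chen (2026). Complexity analysis of normalizing constant estimation. ICLR; arXiv:2502.04575.
- A. Habring and M. Zach (2026). Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.
- Y. He and C. Zhang (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
- B. Leimkuhler and C. Matthews (2013). Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*.
- E. Mishchenko and P. Pshenichka (2017). Reversible temperature exchange upon thermal contact. *Amer. J. Phys.* 85.
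- L. Nagler, A. Falk and A. Habring (2026). Annealed underdamped Langevin dynamics. arXiv:2609.32446.
- A. Nitanda, D. Bu, Y. Lyu and T. Veeravalli (2026). Slowly annealed Langevin dynamics. arXiv:2605.07950.
- G. Pavliotis and A. Stuart (2008). *Multiscale Methods*. Springer.
- F. Pedrotti and P. Whalley (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- P. Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.
- D. Talay and L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- G. Vilmart (2015). Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.* 37.
- H. Zhou and T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

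## A Proof of Theorem 1

Notation is local to each appendix. Rescale so that $B=1$. Here $\lesssim$ and $O(\cdot)$ hide a factor $K^C$. We take $h$ below a sufficiently large power of $1/K$.

Write $b_\theta=\nabla V_\theta$, $\ell_\theta=-\log\pi_\theta$, $\tau=\eta-\lambda$ and $\varsigma=\eta+\lambda$. A subscript $k$ means $\theta=\theta_k$, and a dot means $\partial_\theta$. Then
$$|b_\theta|^2\le2\ell_\theta,\qquad\pi_\theta(|b_\theta|^2)\le d\min(1,\varsigma),\qquad\pi_\theta(\ell_\theta)\lesssim1,\qquad R^{-2}\le\min(1,\varsigma).\tag{5}$$
The first bound follows by integrating $\pi_\theta(x+y)\ge\pi_\theta(x)e^{-b_\theta(x)\cdot y-|y|^2/2}$ over $y$. The second is integration by parts, and the third is the Gaussian maximum entropy bound. The fourth follows from $d=\pi_\theta(x\cdot b_\theta)$ and Cauchy–Schwarz.

Since $\pi(\nabla V)=0$, we have $|\nabla V(0)|\le R$. Also $\dot\ell_\theta=\dot V_\theta-\pi_\theta(\dot V_\theta)$. Hence
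$$|b_\theta|\le C(R+|x|),\qquad|\dot\ell_\theta|\le C\dot\tau(R+|x|)^2,\qquad\ell_\theta\lesssim(R+|x|)^2.\tag{6}$$

### A.1 The Action Controls a Tempering Curve Pointwise

**Lemma 1.** There are a function $0<\varpi\le Ch^4$, independent of $\theta$, and a function $\omega(\theta)$ such that $\rho_\theta=\pi_\theta+\varpi$ satisfies:

1. $\int(R+|x|)^2\varpi\le Ch^4$.
2. $|\nabla^j\varpi|\lesssim\varpi$ and $|\nabla^j\rho_\theta|\lesssim\rho_\theta$ for $j=1,2$.
3. $|\partial_\theta\nabla^j\rho_\theta|\le\omega(\theta)\rho_\theta$ for $j=0,1,2$, and $\int_0^1\omega\lesssim1+\sqrt{\mathcal A}$.

*Proof.* Let $\pi^*=\sup_\theta\pi_\theta\le\pi_0+\int_0^1|\dot\ell_\theta|\pi_\theta\,d\theta$. By (6) and Assump. 2, $\int\langle x\rangle^5\pi^*\le CR^7$. Define
$$\zeta=h^4R^{-10},\qquad\chi=\langle\cdot\rangle^{-d-3},\qquad\varpi=\zeta\chi+\zeta\chi*(\langle\cdot\rangle^3\pi^*).$$
The claims about $\varpi$ follow from $\int\langle x\rangle^2\chi\le C$ and $|\nabla^j\chi|\lesssim\chi$.

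By smoothness and Jensen's inequality, the average of $\pi_\theta$ over the unit ball around $x$ is at least $e^{-1/2}\pi_\theta(x)$. Thus $\varpi\ge\zeta(64d)^{-d}\langle x\rangle^3\pi_\theta$. Take the geometric mean with $\varpi\ge\zeta\chi$, giving the latter weight $1/(d+6)$:
$$\langle x\rangle^2\pi_\theta/\varpi\le\zeta^{-1}(64d)^de^{-\ell_\theta/(d+6)}.$$
Together with $\pi_\theta\le\rho_\theta$, this gives a number $Q\ge1$ with $\log Q\lesssim1$ and
$$(1+\ell_\theta)^2\pi_\theta\lesssim\rho_\theta,\qquad(1+\ell_\theta)(R+|x|)^2\pi_\theta\le Q\rho_\theta.\tag{7}$$
Claim 2 follows because $|\nabla^j\pi_\theta|\lesssim(1+\ell_\theta)\pi_\theta$.

For claim 3, put $z=\eta/\varsigma$. This ratio is nondecreasing, and $V_\theta=\varsigma\,(zV+(1-z)|\cdot|^2/2)$. Monotonicity and $\varsigma\ge\max(\eta,\lambda,R^{-2})$ give $\int|\dot\varsigma|/\varsigma\lesssim1$. Split $[0,1]$ into $O(1+\sqrt{\mathcal A})$ intervals on which both the $W_2$ length and the variation of $\log\varsigma$ are at most $1$.

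Fix one interval $[\theta_-,\theta_+]$, a time $\theta$ in it, and a point $x$. Consider the affine function
$$\Lambda(t)=t\big(V(x)-\pi_\theta(V)\big)+\tfrac{1-t}2\big(|x|^2-\pi_\theta(|\cdot|^2)\big).$$
For $\theta'$ in the interval, $\varsigma(\theta')\Lambda(z(\theta'))=\ell_{\theta'}(x)-\pi_\theta(\ell_{\theta'})$. An optimal coupling and (5) give
$$0\le\pi_\theta(\ell_{\theta'})\le\pi_{\theta'}(\ell_{\theta'})+\sqrt d+\tfrac12\lesssim1.$$
Therefore $\varsigma|\Lambda(z)|\lesssim1+\ell_\theta(x)$ and $\varsigma\Lambda(z(\theta_\pm))\ge-K^C$, where $\varsigma$ and $z$ are evaluated at $\theta$. An affine function with these bounds satisfies
$$\varsigma|\Lambda'|\lesssim\frac{1+\ell_\theta(x)}{\delta},\qquad\delta=\min\{z-z(\theta_-),\,z(\theta_+)-z\}.$$
We also have $|\Lambda'|\le C(R+|x|)^2$. Since $\dot\ell_\theta(x)=\dot\varsigma\Lambda(z)+\varsigma\dot z\Lambda'$,
$$|\dot\ell_\theta(x)|\lesssim(1+\ell_\theta(x))\frac{|\dot\varsigma|}\varsigma+\dot z\min\Big\{\frac{1+\ell_\theta(x)}\delta,(R+|x|)^2\Big\}.$$
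The same right side bounds $|\dot\ell_\theta|$ on the unit ball around $x$, where $\ell_\theta\le2\ell_\theta(x)+1$. As $\dot\ell_\theta$ is $\dot\tau$-smooth, it also bounds $|\nabla\dot\ell_\theta(x)|$ after adding $\dot\tau$.

Now differentiate $\partial_\theta\rho_\theta=-\pi_\theta\dot\ell_\theta$ up to twice in $x$ and use (7). We may take
$$\omega=K^C\big(\dot\tau+|\dot\varsigma|/\varsigma+\dot z\min\{1/\delta,Q\}\big).$$
The last term integrates to $O(1+\log Q)$ on each interval. ∎

### A.2 A Model Step

Put $s_\theta=-\nabla\log\rho_\theta$ and $G_\theta=-\log(\rho_\theta+\zeta')$, where $\zeta'=h^2(h/2R)^d$. By Lemma 1, the functions $s,\nabla s,G,\nabla G,\nabla^2G$ are all $O(1)$.

Let $a_0=a_1$ and $\kappa_k=\int_0^hw_k-a_k$. Both $a_k$ and $\int_0^hw_k$ are nondecreasing in $k$ and lie in $[h-h^2,h]$. Hence $|\kappa_k|\le h^2$, and the sequences $a_k$, $\kappa_k$ have total variation at most $2h^2$. Define
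$$S_k=\mathrm{id}-a_ks_k-\kappa_k\nabla G_k,\qquad P_k\psi=H_{a_k}(\psi\circ S_k),\qquad\mu_k=H_{a_k}\rho_k,$$
$$W_k=\int_{\theta_k}^{\theta_{k+1}}|\dot\pi|_\theta\,d\theta,\qquad\Gamma_k=\frac{W_k^2+\rho_k(|F_k-S_k|^2)}h.$$

**Lemma 2.** $\sum_k\Gamma_k\lesssim\mathcal A/T+h^2+Th^4$.

*Proof.* Cauchy–Schwarz gives $\sum_kW_k^2/h\le\mathcal A/T$. Next,
$$S_k-F_k=\int_0^hw_k(t)\big[(b_{\theta_k+t/T}-b_k)+(b_k-s_k)\big]dt+\kappa_k(s_k-\nabla G_k).$$
Since $\rho_k\cdot(b_k-s_k)=\varpi b_k+\nabla\varpi$, we have $\rho_k(|b_k-s_k|^2)\lesssim h^4$. Likewise $\varpi(|b_\theta-b_k|^2)\lesssim h^4$. Splitting at $|x|=R/h$ gives $\rho_k(|s_k-\nabla G_k|^2)\lesssim\int\min(\rho_k,\zeta')\lesssim h^2$. These terms contribute $O(h^5)$ to $\Gamma_k$.

It remains to bound $I=\pi_k(|\nabla D|^2)$, where $D=V_\theta-V_k$ and $\theta\in[\theta_k,\theta_{k+1}]$. The function $D$ is $\delta_k$-smooth, with $\delta_k=\tau(\theta_{k+1})-\tau(\theta_k)$. Integration by parts gives
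$$I=(\pi_k-\pi_\theta)(b_\theta\cdot\nabla D-\Delta D).$$
By an optimal coupling, the first term is at most $W_k\sqrt I+\sqrt d\,\delta_kW_k$. The second is at most $2d\delta_k\mathrm{TV}(\pi_k,\pi_\theta)$. Pinsker's inequality in both directions gives
$$4\,\mathrm{TV}(\pi_k,\pi_\theta)^2\le(\pi_k-\pi_\theta)(D)\le W_k\sqrt I+\delta_kW_k^2/2.$$
Young's inequality now yields $hI\lesssim W_k^2/h+h^2\delta_k^2$. Finally, $\sum_k\delta_k\le2$. ∎

The function $\log\rho_\theta$ is $K^C$-Lipschitz. So for $t\le K^{-C}$ and $j\le3$, in both $L^1(\rho_\theta)$ and $L^2(\rho_\theta)$,
$$\|\nabla^jH_tf\|\lesssim t^{-j/2}\|f\|,\qquad H_t\rho_\theta=(1+O(t))\rho_\theta.\tag{8}$$
Composition with $(1-t)\mathrm{id}+tS_k$, for $t\in[0,1]$, changes these norms by a factor of at most $2$. For a norm $\|\cdot\|_*$, write $N_*(\psi)=\sum_{j=1}^3\|\nabla^j\psi\|_*$.

### A.3 Second-Order Accuracy with Two Derivatives

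The Hessian may oscillate at scale $\sqrt h$. The classical first-order correction must therefore be supplemented by a convolution. Define $r$ by $z/(e^z-1)=1-z/2+z^2r(z)$.

**Lemma 3.** The operator $r(\Delta)$ is convolution with an even function $\mathsf k$, and $\Delta\mathsf k=\mathsf m-\frac12\delta_0$ for a function $\mathsf m$. Moreover,
$$\int\big(|\mathsf k|+\langle x\rangle|\nabla\mathsf k|+|\mathsf m|+|x||\nabla\mathsf m|\big)e^{|x|/(2d)}\,dx\le\mathrm{poly}(d).$$

*Proof.* The partial fraction expansion of $\coth$ gives $r(z)=\sum_{j\ge1}2/(z^2+(2\pi j)^2)$. Hence
$$\mathsf k=\sum_{j\ge1}\frac2{2\pi j}\,\mathrm{Im}\int e^{2\pi ijt}\gamma_t\,dt,$$
where the complex time $t$ runs along the ray $\arg t=d^{-1/2}$. On this ray, $|e^{2\pi ijt}|\le e^{-5j|t|/\sqrt d}$ and $|\gamma_t|\le2\gamma_{|t|/\cos(\arg t)}$. Also $|\nabla\gamma_t|=|x||\gamma_t|/(2|t|)$. Using $|x|/d\le|x|^2/(16d|t|)+4|t|/d$, we get
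$$\int(1+|x|^2/|t|)\,|\gamma_t|\,e^{|x|/d}\,dx\le Cd\,e^{4|t|/d}.$$
So the $j$-th term contributes at most $\mathrm{poly}(d)j^{-3/2}$ to the bounds on $\mathsf k$, even with weight $e^{|x|/d}$.

The identity $(1-e^z)zr(z)=\int_0^1e^{tz}dt-(1+e^z)/2$ gives $\mathsf m=\int_0^1\gamma_t\,dt-\frac12\gamma_1+\Delta\gamma_1*\mathsf k$. The bounds on $\mathsf m$ follow. ∎

**Lemma 4.** Fix $k$ and drop it from the notation. Let $\psi$ be smooth and bounded, with bounded derivatives.

1. We have $(P-I)\psi=a(\Delta\psi-s\cdot\nabla\psi)+h^2(Y_0+\nabla\cdot Y_1)$. Here $Y_0,Y_1$ are images of $(\nabla\psi,\nabla^2\psi,\nabla^3\psi)$ under linear maps of norm $O(1)$ on both $L^1(\rho)$ and $L^2(\rho)$.
2. Let $\mathsf k_a(x)=a^{-d/2}\mathsf k(x/\sqrt a)$, $Z=\mathsf k_a*\Delta\rho$ and $w=-\frac\kappa aG-\frac a4|s|^2$. The signed density $g=-\frac a2\Delta\rho+a^2\Delta Z+w\rho$ satisfies $|g|\lesssim h\rho$ and
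$$|(\rho+g)((P-I)\psi)|\lesssim h^3N_{L^1(\rho)}(\psi).$$

*Proof.* For claim 1, write $(P-I)\psi=(H_a-I)\psi+H_a(\psi\circ S-\psi)$. Taylor's formula gives $\psi\circ S-\psi=-a\,s\cdot\nabla\psi$ plus a remainder of order $h^2$, which produces $Y_0$. The remaining terms are
$$(H_a-I-a\Delta)\psi=\nabla\cdot\int_0^a(a-t)H_t\nabla\Delta\psi\,dt,\qquad a(H_a-I)(s\cdot\nabla\psi)=a\nabla\cdot\int_0^aH_t\nabla(s\cdot\nabla\psi)\,dt.$$

For claim 2, write $N=N_{L^1(\rho)}(\psi)$. Lemma 3 gives $|Z|+a|\Delta Z|\lesssim\rho$, so $|g|\lesssim h\rho$. Put $\hat\rho=\rho-\frac a2\Delta\rho+a^2\Delta Z$. The definition of $r$ gives $H_a\hat\rho=\hat\rho+a\Delta\rho$. Therefore
$$\hat\rho((P-I)\psi)=\int\Big(\rho+\frac a2\Delta\rho+a^2\Delta Z\Big)(\psi\circ S-\psi)+a\rho(s\cdot\nabla\psi).$$
Expand $\psi\circ S$ to second order. The terms of order $a$ cancel. Since $\nabla s$ is symmetric,
$$\int\Delta\rho\;s\cdot\nabla\psi=\rho\big(\nabla^2\psi[s,s]+\tfrac12\nabla|s|^2\cdot\nabla\psi\big).$$
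We obtain
$$\hat\rho((P-I)\psi)=a\rho(\nabla w\cdot\nabla\psi)-a^3\int\Delta Z\;s\cdot\nabla\psi+O(h^3N).$$
As $|w|+|\nabla w|\lesssim h$, claim 1 gives $\rho(w(P-I)\psi)=-a\rho(\nabla w\cdot\nabla\psi)+O(h^3N)$. It remains to prove $\int\Delta Z\;s\cdot\nabla\psi=O(N)$.

Let $f=\Delta\rho/\rho=|s|^2-\nabla\cdot s$, which is $O(1)$. In the sense of distributions,
$$\Delta(s\cdot\nabla\psi)=-\nabla\cdot(f\nabla\psi)+\big[f\Delta\psi+\nabla|s|^2\cdot\nabla\psi+2\nabla s:\nabla^2\psi+s\cdot\nabla\Delta\psi\big].$$
The bracket integrates against $Z$ to $O(N)$. Since $\nabla\mathsf k_a$ is odd, the other term gives
$$\int f\nabla Z\cdot\nabla\psi=\frac12\iint f(x)f(y)\,\nabla\mathsf k_a(x-y)\cdot[\rho(y)\nabla\psi(x)-\rho(x)\nabla\psi(y)]\,dx\,dy.$$
For fixed $v=x-y$, the last bracket has $L^1(dy)$ norm $O(|v|e^{K^C|v|}N)$. Lemma 3 completes the proof. ∎

If $\int_{\theta_i}^{\theta_j}\omega\le1$, then
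$$\sum_{i\le k<j-1}|g_{k+1}-g_k|\lesssim h\rho_i.\tag{9}$$
To see this, write $a^2\Delta Z=a\,\mathsf m_a*\Delta\rho-\frac a2\Delta\rho$. By Lemmas 1 and 3, the derivatives of $g$ in $\theta$, $a$ and $\kappa$ are $O(h\omega\rho)$, $O(\rho)$ and $O(\rho/h)$, respectively.

### A.4 The Cost of a Block

Fix $f\in C_c^\infty$ and define
$$u_k(x)=\log\mathbb E[e^{f(X_M)}\mid X_k=x],\qquad\phi_k=H_{a_k}u_k,\qquad J_k=\mu_k(u_k)=\rho_k(\phi_k).$$

**Lemma 5.** Every step satisfies $J_{k+1}-J_k\lesssim h^2+\Gamma_k$.

*Proof.* By (2), $J_{k+1}-J_k\le W_2^2(\rho_{k+1},(F_k)_\#\mu_k)/(4a_{k+1})$. The two measures have equal mass.

The curve $t\mapsto H_t\rho_k$ is transported by the field $H_t(\rho_ks_k)/H_t\rho_k=s_k+O(\sqrt h)$. Its flow up to time $a_k$, followed by $S_k$, moves every point by $O(h^{3/2})$. Hence $W_2(\rho_k,(S_k)_\#\mu_k)\lesssim h^{3/2}$. Since $W_2(\rho_k,\rho_{k+1})\le W_k$ and $\mu_k\le2\rho_k$, the triangle inequality finishes the proof. ∎

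**Lemma 6.** There is a universal $c_0$ such that, if $n=j-i\le h^{-3}$ and $\int_{\theta_i}^{\theta_j}\omega\le c_0$, then
$$J_j-J_i\lesssim h^2+\sum_{i\le k<j}\Gamma_k.$$

*Proof.* All the $\rho_\theta$ and $\mu_k$ in the block are within a factor $2$ of $\rho_i$. Let $\|\cdot\|_p$ be the norm of $L^p(\rho_i)$. Sums run over $i\le k<j$.

*Step 1: dissipation.* Fix $k$, and put $a=a_{k+1}$ and $U_t=\log H_te^{u_{k+1}}$. Then $\partial_t(H_{a-t}U_t)=H_{a-t}|\nabla U_t|^2$. Define
$$r_{k+1}=\int_0^{a/2}H_{a-t}|\nabla U_t|^2\,dt,\qquad\psi_{k+1}=\frac2a\int_0^{a/2}H_{a-t}U_t\,dt.$$
We have $u_k=U_a\circ F_k$ and $H_{a/2}U_{a/2}=\phi_{k+1}+r_{k+1}$. So (2) gives
$$q_k:=u_k-\phi_{k+1}\circ S_k\ge r_{k+1}\circ S_k-e_k,\qquad e_k:=\frac{|F_k-S_k|^2}{2a}.$$
Put $E_k=\mu_k(q_k+2e_k)\ge0$ and $E=h^2+\sum E_k$. Then
$$\phi_k=P_k\phi_{k+1}+H_{a_k}q_k,\qquad\|q_k\|_1+\|r_{k+1}\|_1\le CE_k.\tag{10}$$
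Gaussian integration by parts and Cauchy–Schwarz give $|\nabla^p\psi_{k+1}|^2\lesssim h^{-p}r_{k+1}$ for $1\le p\le3$. The difference $\psi_{k+1}-\phi_{k+1}$ is at most $r_{k+1}$, and it is $H_{a/2}$ applied to a nonnegative function. Thus, for $1\le p\le3$,
$$\|\nabla^p\psi_{k+1}\|_2\lesssim h^{-p/2}\sqrt{E_k},\quad\|\psi_{k+1}-\phi_{k+1}\|_1\le CE_k,\quad\|\nabla^p(\psi_{k+1}-\phi_{k+1})\|_1\lesssim h^{-p/2}E_k.\tag{11}$$

*Step 2: regularity.* Introduce the norm
$$\|v\|_*=\inf\{\|v'\|_2+E^{-1/2}\|v''\|_1:\ v=v'+v''\}.$$
Operators bounded on both $L^1$ and $L^2$ are bounded in this norm. Let $\Sigma_p=\sum\|\nabla^p\phi_{k+1}\|_*$. By (11), each summand is $O(h^{-p/2}\sqrt{E_k})$. Hence $\Sigma_1\lesssim\sqrt{nE/h}\le h^{-2}\sqrt E$.

Put $f_k=\phi_{k+1}\circ S_k-\phi_{k+1}$. It satisfies $\|\nabla f_k\|_*\lesssim h(\|\nabla\phi_{k+1}\|_*+\|\nabla^2\phi_{k+1}\|_*)$. Iterating (10) $m$ times gives, for $i<k\le j-m$,
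$$\phi_k=H_{t_m}\phi_{k+m}+\sum_{l=1}^mH_{t_l}(f_{k+l-1}+q_{k+l-1}),\qquad t_l=a_k+\dots+a_{k+l-1}\in[lh/2,\,lh].$$
Apply (8) and sum over $k$, bounding the last $m$ indices directly by (11). With $t=mh$,
$$\Sigma_2\lesssim h^{-1}\sqrt{mE}+t^{-1/2}\Sigma_1+\sqrt t\,(\Sigma_1+\Sigma_2)+h^{-1}\log(2m)\sqrt E,$$
$$\Sigma_3\lesssim h^{-3/2}\sqrt{mE}+t^{-1}\Sigma_1+\log(2m)(\Sigma_1+\Sigma_2)+h^{-3/2}\sqrt E.$$
Choose $t$ of order $K^{-C}$, with $C$ large enough to absorb $\Sigma_2$ in the first line. Using (11) again,
$$\sum\big(N_*(\phi_{k+1})+N_*(\psi_{k+1})\big)\lesssim h^{-2}\sqrt E.\tag{12}$$

*Step 3: the functions $\phi_k$ stay close together.* Choose $k_0$ with $E_{k_0}\le E/n$, and put $\bar\psi=\psi_{k_0+1}$. Let $\Psi(x)=\sqrt{1+x^2}-1$. It satisfies $\Psi'^2\le\min(1,2\Psi)$ and $0\le\Psi''\le1$. Put $y_k=\rho_k(\Psi(\phi_k-\bar\psi))$ and $y=\max_{i\le k\le j}y_k$. By (11), $y_{k_0+1}\le CE$.

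Let $\psi=\psi_{k+1}$ and $v=\Psi'(\psi-\bar\psi)$. By (10), (11) and Taylor's formula,
$$|y_{k+1}-y_k|\le Cy\int_{\theta_k}^{\theta_{k+1}}\omega+CE_k+\|(P_k-I)\psi\|_2^2+|\rho_k(v(P_k-I)\psi)|.$$
Here $\|(P_k-I)\psi\|_2\lesssim h(\|\nabla\psi\|_2+\|\nabla^2\psi\|_2)\lesssim\sqrt{E_k}$. Moreover,
$$|v|\le1,\qquad\|v\|_2^2\le C(y+E),\qquad h\|\nabla v\|_2^2\lesssim E_k+E/n.$$
Lemma 4(1) and integration by parts therefore give
$$|\rho_k(v(P_k-I)\psi)|\lesssim\|\nabla v\|_2\big(h\|\nabla\psi\|_2+h^2N_2(\psi)\big)+h^2\big(\|v\|_2+\sqrt E\big)N_*(\psi).$$
The right side is $O(E_k+E/n+h^2\sqrt{y+E}\,N_*(\psi))$. Summing and using (12), we get $y\le Cc_0y+O(E+\sqrt{yE})$. So $y\lesssim E$ when $c_0$ is small. Since $|x|\le\Psi(x)+\sqrt{2\Psi(x)}$,
$$\max_{i\le k\le j}\|\phi_k-\bar\psi\|_1\lesssim\sqrt E+E.\tag{13}$$

*Step 4: balance.* By (10),
$$J_{k+1}-J_k=-\mu_k(q_k)+(\rho_{k+1}-\rho_k)(\phi_{k+1})-(\rho_k+g_k)((P_k-I)\phi_{k+1})+g_k(\phi_k-\phi_{k+1}-H_{a_k}q_k).$$
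We sum the four terms over the block, writing $\Gamma=\sum\Gamma_k$.

- The first sum is at most $-E+h^2+C\Gamma$.
- In the second, replacing $\phi_{k+1}$ by $\psi_{k+1}$ costs at most $Cc_0E$. By (3) and (11), what remains is $O(\sum W_k\sqrt{E_k/h})=O(\sqrt{\Gamma E})$.
- The third is $O(h(\sqrt E+E))$, by Lemma 4(2), (12) and $\|\cdot\|_1\le C(1+\sqrt E)\|\cdot\|_*$.
- The fourth is also $O(h(\sqrt E+E))$. Subtract $\bar\psi$ from each $\phi_k$, sum by parts, and use (9), (10) and (13).

For small $c_0$ and $h$, we obtain $J_j-J_i\le-E/2+O\big(h^2+\Gamma+(h+\sqrt\Gamma)\sqrt E\big)$. Maximizing over $E$ proves the lemma. ∎

### A.5 Conclusion of the Proof

Apply Lemma 5 to each step on which $\int\omega>c_0$. Group the other steps greedily into blocks allowed by Lemma 6. By Lemma 1, there are $O(1+\sqrt{\mathcal A}+Mh^3)$ pieces. Lemma 2 and $h^2\sqrt{\mathcal A}\le\mathcal A/T+Th^4$ give
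$$\mu_M(f)-\mu_0(u_0)\lesssim\mathcal E:=\mathcal A/T+h^2+Th^4.$$
Since $\nu(e^f)=\pi_0(e^{u_0})$, formula (1) yields $\mathrm{KL}(\mu_M\|\nu)\le\mathrm{KL}(\mu_0\|\pi_0)+O(\mathcal E)$.

Recall that $\mu_k=(1+O(h))(\pi_k+\varpi)$. Where $\varpi\le\pi_0$, the integrand of $\mathrm{KL}(\mu_0\|\pi_0)$ is at most $(\mu_0-\pi_0)^2/\pi_0\lesssim h^2\pi_0+\varpi$. Elsewhere it is at most $4\varpi\ell_0$. So $\mathrm{KL}(\mu_0\|\pi_0)\lesssim h^2$, by (6) and Lemma 1.

Finally, put $t=\pi/\mu_M-1\in[-1,1]$ and $l=\log(\mu_M/\nu)$. Then
$$\mathrm{KL}(\pi\|\nu)=\mathrm{KL}(\pi\|\mu_M)+\mathrm{KL}(\mu_M\|\nu)+\mu_M(tl).$$
We have $|tl|\le t^2+\min(l^2,|l|)\le t^2+C(l-1+e^{-l})$, and $\mu_M(l-1+e^{-l})=\mathrm{KL}(\mu_M\|\nu)$. Also $\mathrm{KL}(\pi\|\mu_M)\le\mu_M(t^2)\lesssim h^2$. Hence $\mathrm{KL}(\pi\|\nu)\lesssim\mathcal E$. ∎

## B Proof of Theorem 2

Here $O(\cdot)$ hides universal constants only. For a large constant $C_1$, put
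$$m=\sqrt{\frac A{C_1d}},\qquad L=\frac{\sqrt d\,m}{16\varepsilon},\qquad U(x)=-\tfrac14\sin x-\tfrac18\sin2x.$$
The hypotheses make $m$ as large as we need, and $L\ge m$. Take
$$V(x)=\sum_{i=1}^d\Big(U(x_i)+\frac{(x_i-m)^2}{2L^2}\Big),\qquad\eta=\theta,\qquad\lambda=\frac{1-\theta}{L^2}.$$
Then $V$ is $1$-smooth and $R\le C\sqrt dL$. The coordinates evolve independently, so until Step 6 we consider just one. Its potential is $\theta U(x)+(x-\theta m)^2/(2L^2)$, up to a constant.

*Step 1: the action.* The measure $\pi_\theta$ has Poincaré constant $O(L^2)$, and
$$\tfrac d{d\theta}\pi_\theta(\varphi)=mL^{-2}\,\mathrm{Cov}(\varphi,x)-\mathrm{Cov}(\varphi,U).$$
The first term is $O(m\|\varphi'\|_2)$. For the second, solve $\chi''-\theta U'\chi'=U-\text{const}$ with $\chi$ periodic. Integration by parts gives
$$\mathrm{Cov}(\varphi,U)=-\pi_\theta(\varphi'\chi')+L^{-2}\,\mathrm{Cov}(\varphi,(x-\theta m)\chi')=O(\|\varphi'\|_2).$$
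By (3), the product curve has $\mathcal A\le C_1dm^2=A$.

*Step 2: large steps fail.* Fix a small universal $h_0$, chosen below. Let $c_j$ be the Fourier coefficients of $e^{-U}$. Some $j$ satisfies $|c_j|>c_0e^{-h_0j^2/2}$. Otherwise $|e^{-U(x+iy)}|\le Ce^{Cy^2}$, which is impossible because $\max_x\mathrm{Re}(-U(x+iy))$ grows exponentially in $y$.

As $L\to\infty$, the modulus of the characteristic function of $\pi$ at $j$ tends to $|c_j|/c_0$, uniformly in $m$. If $h>h_0$, then $a_M\ge h_0/2$, so the modulus for $\nu$ is at most $e^{-h_0j^2/2}$. The TV error is then at least a constant. From now on, $h\le h_0$.

*Step 3: the spurious drift.* Step number $k$ of (4) has the form
$$X'=x+a(-b+f+e)(x)+\sqrt{2a}\,\xi,\qquad b=\vartheta U',\quad f(x)=\frac{\vartheta m-x}{L^2},\quad|e|\le\frac{Ch(1+|f|)}{L^2}.$$
Here $a=a_k\in[h/2,h]$. The number $\vartheta=\vartheta_k$ is the weighted average of $\theta$ over the step, and it lies in $[(k-\frac12)/M,\,k/M]$.

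First omit $f+e$. On functions with smooth periodic derivative, the transition operator is
$$I+a\mathcal L_1+a^2\mathcal L_2+a^3\mathcal L_3+O(a^4),\qquad\mathcal L_j=\frac1{j!}\sum_{l=0}^j\binom jl(-b)^l\partial^{2j-l}.$$
Let a bar denote the average over a period, and let $p\propto e^{-\vartheta U}$ be the Gibbs law on the circle. Define $\Phi_0$ by $\Phi_0(0)=0$ and $\Phi_0'=e^{\vartheta U}/\overline{e^{\vartheta U}}$. Then $\mathcal L_1\Phi_0=0$, and
$$p(\Phi_0')=p(\Phi_0'^2)=D:=\big(\overline{e^{\vartheta U}}\;\overline{e^{-\vartheta U}}\big)^{-1}\in[c,1].$$
Direct differentiation gives
$$\mathcal L_2\Phi_0=\tfrac12(bb'+b'')\Phi_0',\qquad\mathcal L_3\Phi_0=\tfrac16(6bb'^2+b^2b''+10b'b''+2bb'''+b'''')\Phi_0'.$$
The first expression has $p$-mean zero, so $\mathcal L_1\Phi_1=-\mathcal L_2\Phi_0$ has a periodic solution.

Integration by parts gives $p(\mathcal L_2\Phi_1)=-p\big((\frac14b^2-\frac12b')\mathcal L_1\Phi_1\big)$. Put $I=\overline{bb'^2}=-3\vartheta^3/256$, and note that $\overline{b^2b''}=-2I$. Then
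$$p(\mathcal L_2\Phi_1+\mathcal L_3\Phi_0)=D\big(-\tfrac12I+\tfrac23I\big)=-v,\qquad v:=\frac{D\vartheta^3}{512}.$$
So $\mathcal L_1\Phi_2=-\mathcal L_2\Phi_1-\mathcal L_3\Phi_0-v$ also has a periodic solution. We normalize all periodic solutions to have average zero, which makes them smooth in $(\vartheta,x)$.

The function $\Phi=\Phi_0+a\Phi_1+a^2\Phi_2$ satisfies $\Phi=x+O(1)$ and $c\le\Phi'\le C$. Without $f+e$, its expected increment is $-a^3v+O(a^4)$.

*Step 4: a moment bound.* Restore $f+e$, and let $\delta=\Phi(X')-\Phi(x)$. By the mean value theorem, $\mathbb E\delta=a\varsigma(f+e)+O(a^3)$ for some $\varsigma\in[c,C]$. Also $\mathbb E\delta^2\le C(a+a^2f^2)$ and $\Phi=-L^2f+O(L)$. Hence
$$\mathbb E\Phi(X')^2\le(1-ca/L^2)\Phi(x)^2+Ca(1+L^2h^4).$$
Over the whole run, the changes of $(\vartheta,a)$ alter $\Phi$ by a total of $O(1)$ in supremum norm. It follows that $\mathbb Ef(X_k)^2\le C(L^{-2}+h^4)$ throughout.

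*Step 5: comparison with a Gaussian chain.* Let $Y_0\sim\mathcal N(0,L^2)$, and let
$$Y'=Y+a(Df(Y)-a^2v)+\mathcal N\big(0,\,L^2(2\alpha-\alpha^2)\big),\qquad\alpha=aD/L^2.$$
Every $Y_k$ is Gaussian with variance $L^2$. Put $\Pi_k=\prod_{l>k}(1-\alpha_l)$ and $S=\sum_k\Pi_k\alpha_k\le\min(1,T/L^2)$. We claim that, for $|t|\le1/L$,
$$|\mathbb Ee^{itX_M}-\mathbb Ee^{itY_M}|\le C|t|\big(1+S(h^3L^2+hL)\big).\tag{14}$$

Solve $\mathcal L_1\chi_1=D-\Phi_0'$ and $\mathcal L_1\chi_2=D-\Phi_0'^2$ on the circle. To $\varphi=e^{itx}$ associate the corrected function
$$\tilde\varphi=e^{it\Phi}+(itf\chi_1-t^2\chi_2)\varphi=\varphi+O(|t|(1+|f|)).$$
Write $\mathsf f=|f|+1/L$ and $\mathsf e=h^3+h\mathsf f+\mathsf f^2$. Suppose first that $|f|\le1$. Then
$$\mathbb E\delta=a(f\Phi_0'-a^2v)+O(a\mathsf e),\qquad\mathbb E\delta^2=2a\Phi_0'^2+O(a^2),\qquad\mathbb E|\delta|^3=O(a^{3/2}).$$
Up to $O(a|t|\mathsf e)$, the expected increments of the two parts of $\tilde\varphi$ are therefore
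$$a\varphi\,[it(f\Phi_0'-a^2v)-t^2\Phi_0'^2]\qquad\text{and}\qquad a\varphi\,[itf\mathcal L_1\chi_1-t^2\mathcal L_1\chi_2].$$
For the second, we used that the derivatives of $tf\varphi$ and $t^2\varphi$ are $O(|t|\mathsf f^2)$. Adding the two,
$$\mathbb E\tilde\varphi(X')-\tilde\varphi(x)=a\varphi\,[it(Df-a^2v)-Dt^2]+O(a|t|\mathsf e).\tag{15}$$
If $|f|>1$, both sides are $O(a|t|f^2)$, so (15) still holds. The right side of (15) is also the expected increment of $\varphi$ under the Gaussian chain.

The function $\varphi_k(x)=\mathbb E[e^{itY_M}\mid Y_k=x]$ equals $e^{i\Pi_ktx}$ times a constant of modulus at most $1$. Correct it using the parameters of step $k$, or of step $1$ if $k=0$. The explicit formula shows that $\tilde\varphi_k-\varphi_k$ differs from $\tilde\varphi_{k-1}-\varphi_{k-1}$ by at most
$$C\Pi_k|t|\big(a_k\mathsf e+(1+|f|)(|\vartheta_k-\vartheta_{k-1}|+|a_k-a_{k-1}|)\big).$$
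Now telescope $\mathbb E\tilde\varphi_k(X_k)$, using (15). Step 4 gives $\mathbb E\mathsf e\le C(h^3+h/L+L^{-2})$, and $\sum_k\Pi_ka_k\le CL^2S$. This proves (14).

*Step 6: conclusion.* We have
$$\mathbb EY_M=\sum_k\Pi_k\alpha_k\big(\vartheta_km-a_k^2L^2\vartheta_k^3/512\big).$$
Both $\Pi_k$ and $\vartheta_k$ increase with $k$, and all the $\alpha_k$ are comparable. Chebyshev's sum inequality gives
$$g:=m-\mathbb EY_M\ge(1-S)m+cSh^2L^2.$$

Suppose $g\ge m/2$. For $h_0$ small and $m$ large, Young's inequality bounds the right side of (14) by $|t|g/50$. Expanding $e^{-U}$ in its Fourier series shows that $\pi(e^{itx})=e^{itm-t^2L^2/2}+O(|t|)$, and this error is also at most $|t|g/50$.

Take $t=\min(1/(L\sqrt d),1/(dg))$, and test the $d$-dimensional laws against $e^{it\sum_ix_i}$:
$$2\,\mathrm{TV}(\pi,\nu)\ge e^{-1/2}|e^{idtg}-1|-\frac{dtg}{25}\ge\frac{dtg}2\ge\frac12\min(8\varepsilon,1).$$
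This contradicts $\mathrm{TV}\le\varepsilon$.

Hence $g<m/2$, which forces $S>1/2$ and $h^2L^2\le Cm$. Thus $T\ge L^2/2$, and
$$M=\frac Th\ge\frac{cL^3}{\sqrt m}\ge\frac{c\,d^{1/4}A^{5/4}}{\varepsilon^3}.\qquad∎$$

## C Proof of Theorem 3

### C.1 A Tracking Lemma

**Lemma 7.** Let $Q$ be the transition operator of $m$ Euler steps with drift maps $F_k$. Let $p_0,\dots,p_m$ be probability densities, and put $\tilde p_k=H_hp_k$. Suppose that, whenever $|\psi|\le4$ and $|\nabla\psi|\le4h^{-1/2}$,
$$|\tilde p_k(\psi\circ F_k)-p_{k+1}(\psi)|\le hd_k\|\nabla\psi\|_{L^2(p_{k+1})}+r_k.$$
Put $\Xi_1=h\sum d_k^2$, $\Xi_2=\sum r_k$ and $\Xi=4\Xi_1+\Xi_2$. Then, for $|\phi|\le1$:

1. $|\tilde p_0(Q\phi)-\tilde p_m(\phi)|\le\sqrt{\Xi_1(\tilde p_m(\phi^2)+\Xi)}+\Xi_2$.
2. $\int(\tilde p_0Q-2\tilde p_m)_+\le C\Xi$.
3. If all the $p_k$ have Poincaré constant $C_P\ge2h$, then $\mathrm{Var}_{\tilde p_0}(Q\phi)\le e^{-mh/(2C_P)}+\Xi$.

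*Proof.* Set $\phi_m=\phi$, $\psi_k=H_h\phi_k$ and $\phi_k=\psi_{k+1}\circ F_k$. Let $v_k=\mathrm{Var}_{\tilde p_k}\phi_k$, $v_k'=\mathrm{Var}_{p_k}\psi_k$ and $G_k=\|\nabla\psi_k\|_{L^2(p_k)}$.

The Gaussian inequality $2h|\nabla\psi_k|^2\le H_h(\phi_k^2)-\psi_k^2$ gives $v_k-v_k'\ge2hG_k^2$. Applying the hypothesis to $(\psi_{k+1}-p_{k+1}(\psi_{k+1}))^2$ gives
$$v_k\le v_{k+1}'+hG_{k+1}^2+4hd_k^2+r_k.\tag{16}$$
Summing, $h\sum_{k\ge1}G_k^2\le v_m+\Xi$. Claim 1 follows by applying the hypothesis to each $\psi_{k+1}$ and using Cauchy–Schwarz. For claim 2, take $\phi$ to be the indicator of $\{\tilde p_0Q>2\tilde p_m\}$.

For claim 3, the Poincaré inequality gives $v_k'\le(1-h/C_P)v_k$. So the first two terms on the right of (16) total at most $(1-h/(2C_P))v_{k+1}$. ∎

### C.2 The Curve

Let $N=\lceil\varepsilon^{-c_1}\rceil$, with $c_1$ a small universal constant. The notation $O^*$ hides fixed powers of $N$. We call an error **negligible** if it is $O^*(\varepsilon^{9/8})$. We will prove $M\ge cN\varepsilon^{-3}$, so we may assume $M\le N\varepsilon^{-3}$.

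The curve is a product of two one-dimensional factors and one planar factor. Accuracy $\varepsilon$ for the product implies accuracy $\varepsilon$ for each factor.

*The first factor* is proportional to $e^{-\langle(x-\theta)/L\rangle}$, with $L=c/\varepsilon$. Its action is $1$. For small $c$, its target is at TV distance at least $4\varepsilon$ from its mirror image. The drifts of the chain and of its mirror image differ by at most $2/L^2$. By the chain rule and Pinsker's inequality, their outputs differ by at most $\sqrt T/L^2$. Accuracy therefore forces $T\ge c\varepsilon^{-2}$.

*The second factor* is constant in $\theta$ and proportional to $e^{-\langle x\rangle}(1+\xi^{-2}\sin\xi x)$, with $\xi^{-2}=100\varepsilon$. The mean of $\sin\xi x$ is at least $25\varepsilon$ under the target and at most $e^{-h\xi^2}$ under the output. Accuracy forces $h\le100\varepsilon\log(1/\varepsilon)$. Altogether,
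$$h=O^*(\varepsilon),\qquad c\varepsilon^{-2}\le T=O^*(\varepsilon^{-2}).\tag{17}$$

*The planar factor* is built from the density $\sigma\propto e^{-\langle x\rangle}$ on $\mathbb R^2$ and its rippled versions
$$\sigma_\alpha=(1+\alpha N^{-2}\sin Nx_1)\,\sigma,\qquad\alpha\in[0,1].$$
For a test function $\varphi$ with $\sigma(\varphi)=0$,
$$\partial_\alpha\sigma_\alpha(\varphi)=N^{-3}\int\cos(Nx_1)\,\partial_1(\sigma\varphi).$$
By the Poincaré inequality for $\sigma$ and (3), the $W_2$ speed in $\alpha$ is $O(N^{-3})$.

By parity, the Fisher information $I(\alpha)=\int|\nabla\sigma_\alpha|^2/\sigma_\alpha$ satisfies
$$I(\alpha)-I(0)=\frac{\alpha^2}{N^2}\int\frac{\sigma\cos^2Nx_1}{1+\alpha N^{-2}\sin Nx_1}.$$
So for each $t\in[-1,1]$ we can choose $\alpha$ with $I(\alpha)=I(0)+(1+t)/(8N^2)$. We call this a well of **type** $t$.

Set
$$J=N^3,\qquad n=2N^6,\qquad D=N^7,\qquad\mu=\varepsilon^{1/2},\qquad\delta=\varepsilon^{1/4}.$$
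Let $z_0=0$, and let $z_1,\dots,z_n$ be equally spaced on the circle of radius $D$. The planar density is proportional to
$$\sum_{j=0}^n\sigma_{\alpha_j}(\cdot-z_j)+\mu\,\sigma*\mathrm{Unif}[0,uz_i],\qquad u\in[0,1].$$
We call well $0$ the **hub**, and the last term the **channel**. Initially $u=0$ and all types are $0$.

- A **contact** with well $i$ consists of three phases, each of $\theta$-duration $\delta$. We increase $u$ linearly to $1$, hold it there, and decrease it linearly to $0$.
- A **sweep** consists of contacts with wells $1,\dots,n$ in order.
- The curve has $J$ **rounds**. Put $\mathbf c_j=\cos(2\pi j/n)$ for $j\ge1$, and $\mathbf c_0=0$. In round $l$, we first move the $\alpha_j$ linearly until the types are $(-1)^l\mathbf c_j$. We then perform $n/2$ sweeps.

We insert pauses of duration $\delta$ between phases, so that they can be separated at grid points. Contacts and pauses occupy a total duration $O^*(\delta)<1/2$. The rest is divided evenly among the $J$ reshaping phases.

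Each component $q$ satisfies $|\nabla q|+|\nabla^2q|\le Cq$, and $|\nabla^jq|=O^*(q)$ for each fixed $j$. These bounds pass to mixtures, so the potential is $C$-smooth. The action is $O(J^2N^{-6})+O^*(\mu/\delta)=O(1)$. The product of the three factors has $R\le C/\varepsilon$.

### C.3 The Effect of One Contact

During a contact with well $i$, we regard the hub, the channel and well $i$ as one **cluster**. Every other well is its own cluster. Between contacts, the hub and the retracted channel form one cluster.

For a cluster with unnormalized density $q$, put $b=-\nabla\log q$ and
$$\hat q=q-\tfrac h2\Delta q-\tfrac h4q|b|^2,\qquad p=\hat q\Big/\!\int\hat q,\qquad\tilde p=H_hp.$$
We check the hypothesis of Lemma 7 for these densities. There are four contributions.

*Discretization.* We have $(H_h\hat q)(\psi\circ(\mathrm{id}-hb))-\hat q(\psi)=-h\int\mathcal J_h\cdot\nabla\psi$, where
$$\mathcal J_h=\int_0^1\big[(\mathrm{id}-thb)_\#(b\,H_h\hat q)+\nabla H_{th}\hat q\big]\,dt.$$
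At $h=0$ this equals $bq+\nabla q=0$. Its $h$-derivative at $0$ is
$$\tfrac12\big(q(\nabla b)b-b\Delta q\big)+b\big(\tfrac12\Delta q-\tfrac14q|b|^2\big)-\tfrac14\nabla(q|b|^2)=0.$$
Its second derivative is $O^*(q)$. This contributes $O^*(h^2)$ to $d_k$.

*Other clusters.* Let $q'$ be the sum of the other clusters. The true drift differs from $-b$ by at most $Cq'/(q+q')$. The centres of distinct clusters, including those along the channel, are at distance at least $N$. So $\int\min(q,q')=O^*(e^{-cN})$, and the contribution to $\Xi_2$ is smaller than any power of $\varepsilon$.

*Moving the channel.* In one step, mass $\mu$ moves by $O^*(1/(\delta M))$. This contributes $O^*(\sqrt\mu/(\delta T))$ to $d_k$. The changes in $\hat q-q$ and in the normalization contribute $O^*(h\mu)$ to $\Xi_2$.

*Reshaping a well.* Here $|p_{k+1}-p_k|=O^*(p_{k+1}/M)$, and the Poincaré constant is $O(1)$. This contributes $O^*(1/T)$ to $d_k$.

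By (17), these estimates have three consequences.

1. In every phase, $\Xi=O^*(\varepsilon^{3/2})$. By Lemma 7(2), a law bounded by $C\tilde p$ is mapped to one bounded by $2C\tilde p$, up to negligible TV error.
2. While the channel is held open, $\Xi=O^*(\varepsilon^{9/4})$. The connected cluster lies between $\mu$ and $CD$ times $\sigma*\mathrm{Unif}[0,z_i]$. Its Poincaré constant is therefore $O^*(1/\mu)=O^*(\varepsilon^{-1/2})$, while the phase lasts time $\delta T\ge c\varepsilon^{-7/4}$. By Lemma 7(3), in every cluster, a law bounded by $C\tilde p$ becomes $\tilde p$ up to negligible error.
3. During the retraction and its adjacent pauses, $\Xi_1=O^*(\varepsilon^{9/4})$ and $\Xi_2=O^*(\varepsilon^{3/2})$. By Lemma 7(1), the law follows $\tilde p$ up to negligible error.

There are $O^*(1)$ phases. By induction, the law of the chain between phases is negligibly close to a mixture of cluster laws, each bounded by a constant times its $\tilde p$. The constant is reset at every contact by consequence 2.

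The mixture weights change only during contacts. After retraction, $\hat q$ for the connected cluster is the sum of the $\hat q$ of its two parts, up to an exponentially small $L^1$ error. Their combined weight is therefore split in proportion to
$$\int\hat q=\int q-\frac h4\int\frac{|\nabla q|^2}q.$$

Write the weight of well $j$ as $1+y_j$ times its correct weight. Put $g_j=-ht_j/(32N^2)$, where $t_j$ is its type. Initially $y=0$, and $y=O^*(\varepsilon)$ throughout. Linearizing the split costs $O^*(\varepsilon^2+\mu\varepsilon)$. Up to negligible errors, we obtain two rules:

- A contact with well $i$ replaces $y_0-g_0$ and $y_i-g_i$ by their average.
- Reshaping changes $g$ and leaves $y$ unchanged.

### C.4 Resonance

Use the norm $\|y\|=\frac1{n+1}\sum_j|y_j|$, which averaging does not increase. Let $\mathcal S$ be the linear map given by $n/2$ sweeps of averaging. We claim that
$$\|\mathcal S\mathbf c+\mathbf c\|=O(1/n).\tag{18}$$

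Put $\omega=2\pi/n$ and $\kappa=1/(2-e^{-i\omega})$. Let $\mathbf v_0=\kappa$, and $\mathbf v_j=e^{i\omega j}$ for $j\ge1$. By induction, contact $j$ leaves both the hub and well $j$ with the value $\kappa e^{i\omega j}$. So a sweep maps $\mathbf v$ to $\kappa\mathbf v$, except for an error $\kappa-\kappa^2=O(1/n)$ at the hub. This error has norm $O(n^{-2})$.

Since $|\kappa|\le1$ and $\log\kappa=-i\omega+O(\omega^2)$, we get $\kappa^{n/2}=-1+O(1/n)$ and $\|\mathcal S\mathbf v+\mathbf v\|=O(1/n)$. As $\|\mathrm{Re}\,\mathbf v-\mathbf c\|=O(1/n)$, taking real parts proves (18).

Round $l$ maps $y$ to $g+\mathcal S(y-g)$, where $g=(-1)^{l+1}h\mathbf c/(32N^2)$. On multiples of $\mathbf c$, this is $y\mapsto2g-y$ up to the error in (18). The alternating signs make the contributions add. After $J$ rounds,
$$y=\pm\frac{hJ}{16N^2}\,\mathbf c+O\Big(\frac{hJ^2}{N^2n}\Big)+O^*(\varepsilon^{9/8})=\pm\frac{hN}{16}\,\mathbf c+O(hN^{-2})+O^*(\varepsilon^{9/8}).$$
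The wells are essentially disjoint and $\|\mathbf c\|\ge1/2$. Hence the TV error is at least $hN/100-O^*(\varepsilon^{9/8})$. For small $c_1$, the last term is $o(\varepsilon)$.

Accuracy thus forces $h\le200\varepsilon/N$. By (17),
$$M=T/h\ge cN\varepsilon^{-3}\ge\varepsilon^{-3-c_1/2}.\qquad∎$$
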